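# Reconstructing Bounded-Degree Graphs from Almost Linearly Many Effective Resistance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is determined by the effective resistances between all pairs of its vertices or, equivalently, by the covariances of its Gaussian free field. For large graphs, reading all of these numbers is too expensive. Yet the known subquadratic reconstruction methods need the graph to be close to a tree, and often also need generic edge weights. We introduce the guarded walk algorithm and prove that, for every $\varepsilon>0$, it reconstructs any connected unweighted graph of bounded degree from $O(n^{1+\varepsilon})$ resistance queries in polynomial time. The exponent $1$ is optimal, and no assumption on treewidth, expansion or genericity is needed. The main difficulty is that exact cancellations can let a false neighborhood pass almost every test. We show that such cancellations force random walks from different vertices to merge. The algorithm follows one random walk and locates the merging points, where a single test removes many false neighborhoods.

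## 1 Introduction

Many learning problems ask for a hidden network given measurements on pairs of its nodes. Effective resistance is a basic measurement of this kind. It is proportional to the commute time of a random walk and serves as a node similarity (Hoskins et al., 2018). It also carries the same information as the covariance in a Gaussian graphical model with a Laplacian precision matrix. All $\binom n2$ resistances determine the graph, but one would like to learn a sparse graph from far fewer.

The existing guarantees concern tree-like graphs. Bennett et al. (2025) reconstruct a graph from $O(k^2n)$ resistance queries when a tree decomposition of width $k$ is supplied. They point out that, without such side information, no subquadratic algorithm is known for any family beyond bounded-degree trees. Lugosi et al. (2021) learn Gaussian graphical models of bounded degree and bounded treewidth from $O(n\log^5n)$ covariance queries, assuming generic parameters. General bounded-degree graphs have been handled with shortest-path queries, where the bound $\tilde O(n^{3/2})$ of Kannan et al. (2018) was recently improved to $n^{4/3+o(1)}$ (Buraczewski and Gawrychowski, 2026). However, shortest-path and resistance queries are incomparable in power (Bennett et al., 2025).

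An electrical potential at a vertex other than a terminal is the average of the potentials at its neighbors. This gives a test that true neighborhoods always pass, and it is natural to run it with random terminals. But unit weights are not generic, and a false neighborhood can pass for almost all terminals. For example, if two vertices have the same neighbors, then they and all subgraphs hanging from them have equal potential whenever the terminals lie elsewhere. The informative terminals can be rare, and different parts of the graph can need different ones.

**Contributions.** Consider a hidden graph $G$ on a known set $V$ of $n$ vertices. We determine the exponent of the query complexity of reconstructing $G$ under the following assumptions:

1. $G$ is simple, unweighted and connected;
2. every vertex has degree at most a known constant $\Delta\ge2$;
3. a query $\{u,v\}$ returns the exact effective resistance $R(u,v)$.

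**Theorem 1.** *Suppose Assumptions 1 to 3 hold and fix $\varepsilon>0$. The guarded walk algorithm always outputs $G$, runs in polynomial time, and makes $O_{\Delta,\varepsilon}(n^{1+\varepsilon})$ queries, both in expectation and with probability $1-n^{-\omega(1)}$.*

Resistance equals distance on trees. Hence $\Omega(n\log n)$ queries are necessary for $\Delta\ge3$ (Bastide and Groenland, 2023), and the query complexity is $n^{1+o(1)}$. Without Assumption 2, even trees need $\Omega(n^2)$ queries (see Bennett et al., 2025). Theorem 1 also shows that the Gaussian free field on any such graph can be learned from $O(n^{1+\varepsilon})$ covariance queries.

## 2 Background

We write $N(v)$ for the neighbors of $v$, $N^j[v]$ for the ball of radius $j$, and $N[\cdot]=N^1[\cdot]$. The law of the simple random walk from $v$ is $\mathsf P_v$. Constants, including those in $\operatorname{polylog}n$, may depend on $\Delta$ and $\varepsilon$, and $n$ is assumed large. "With high probability" means with probability $1-n^{-\omega(1)}$. The *law of a random variable on an event* is its unnormalized restriction to that event.

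### 2.1 Resistances and potentials

Let $L$ be the Laplacian of $G$, fix a vertex $\rho$, and put
$$g(u,v)=\tfrac12\big(R(u,\rho)+R(v,\rho)-R(u,v)\big).$$
This is the covariance of the Gaussian free field pinned at $\rho$. Since $R(u,v)=g(u,u)+g(v,v)-2g(u,v)$, either kind of query simulates the other with three calls.

A *potential* is a function $h:V\to\mathbb R$ with $h(\rho)=0$. Every vector $w$ with zero sum equals $Lh$ for exactly one potential, namely $h=\sum_uw(u)g(u,\cdot)$. If $w$ has bounded support, each value $h(y)$ costs $O(1)$ queries.

### 2.2 Finding neighbors in a given set

The resistances within a set $Z$ determine the Schur complement of $L$ on $Z$ (Bennett et al., 2025, Lemmas 2.1 and 2.6). Its conductances satisfy the standard identity (see Lyons and Peres, 2016)
$$C_Z(i,j)=\sum_{u\in N(i)}\mathsf P_u(\text{the first vertex of }Z\text{ visited is }j),\qquad i\ne j\in Z,\tag{1}$$
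where time $0$ counts as a visit.

The procedure $\mathrm{Scan}(i,F)$ starts with $J=\emptyset$. For each $v\in F\setminus\{i\}$ in turn, it replaces $J$ by $\{j\in J\cup\{v\}:C_{J\cup\{i,v\}}(i,j)\ge1\}$. It returns the final $J$.

**Lemma 2.** *$\mathrm{Scan}(i,F)$ makes $O(|F|)$ queries and returns at most $\Delta$ vertices. If $N(i)\subseteq F$, it returns $N(i)$.*

The procedure $\mathrm{Explore}(b,F,j)$ scans $b$, then the vertices returned, and so on, until it has scanned every vertex reached from $b$ in at most $j$ such steps. For constant $j$ it makes $O(|F|)$ queries.

## 3 Links and the guarding game

In this section, we isolate the probabilistic part of the argument. Fix a constant $\alpha>0$, and let $e_x$ be the indicator vector of $x$.

**Definition 3.** A *link* from a source $x$ to a vertex $b\ne x$ is a potential $h$ with $Lh=e_x-\lambda$, where $\lambda$ is a probability vector and $\lambda(b)\ge\alpha$. For a path $\omega$ from $x$, let $\theta(h)$ be the first $i$ with $h(\omega_i)\le0$.

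Links will come from chains of candidate neighborhoods that have passed all tests so far. A link lets us join the walk from $b$ to a walk from $x$.

**Lemma 4.** *Let $h$ be a link from $x$ to $b$. There is a randomized map that takes a walk $X\sim\mathsf P_b$ to times $\tau,\eta$ and a path $\omega$ from $x$, with $X_{\tau+j}=\omega_{\eta+j}$ for all $j\ge0$, such that:*

1. *$h(X_j)<0$ for $j<\tau$, $h(\omega_j)>0$ for $j<\eta$, and $\omega_\eta\in N[\operatorname{supp}h]$;*
2. *for every $T\le\infty$, the law of $\omega$ on $\{\tau\le T\}$ has a density with respect to $\mathsf P_x$ that is at most $1/\alpha$ and is determined by $\omega_0,\dots,\omega_{\theta(h)}$.*

We use this in the following game, in which calls will represent expensive steps of the algorithm.

**Definition 5 (guarding game).** We are given a set $P\subseteq V$ and a multiset of $n^{O(1)}$ links with sources in $P$. A vertex $b$ is *active* if at least $2|P|/3$ sources have a remaining link to $b$. A simple random walk runs for at most $n^3$ steps, and the neighbors of visited vertices are revealed.

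An adversary may delete links at any time, and may *call* the player at any step at which the walk is at an active vertex. The adversary cannot foresee the walk or the player's coins. When called, the player may *test* vertices. Testing $y$ deletes all links with $h(y)\ne0$. The player then either passes or *guards* a set $D$ of the form $\{h>0\}$ or $\{h<0\}$, where $h$ is a current or deleted link. After a guard, the walk must be outside $D$ at some time between this call and the next, both included. The adversary may stop calling at any point.

**Proposition 6.** *The player has a polynomial-time strategy such that, against every adversary, with high probability there are only $\operatorname{polylog}n$ calls and tests. To choose its moves, the strategy evaluates $\operatorname{polylog}n$ links, each on the initially active vertices and on $\operatorname{polylog}n$ further vertices.*

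The strategy and proof are in Appendix B. Informally, the walks from active vertices can all be joined to a common reference walk. A binary search along the observed walk finds a point near such a junction, and testing there deletes links to many other active vertices. Repeating this clears longer and longer stretches of the reference walk. The guards prevent calls until the observed walk has reached a cleared stretch.

## 4 The guarded walk algorithm

Put $m=\lceil6/\varepsilon\rceil$, $\gamma=n^{1/m}$ and $r=m(m+1)$. The algorithm simulates $n^3$ steps of a simple random walk on $G$. At the first visit to a vertex $b$, it requests $N(b)$ from a recursive data structure. If the walk misses a vertex, the algorithm queries all pairs.

### 4.1 Selecting candidate neighborhoods

An *instance* of the data structure works on a set $S\subseteq V$. A *star in $S$* is a pair $(i,J)$ with $i\in S$, $J\subseteq S\setminus\{i\}$ and $1\le|J|\le\Delta$. It is *true* if $J=N(i)$. Its potential is defined by
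$$Lh_{i,J}=e_i-\frac1{|J|}\sum_{j\in J}e_j.$$
A true star with $i\ne\rho$ has $h_{i,J}=e_i/\deg(i)$. We therefore say that $y$ *refutes* $(i,J)$ if $i\notin\{y,\rho\}$ and $h_{i,J}(y)\ne0$. The instance begins with all stars in $S$ and never deletes a true one.

The remaining stars define graphs $\Gamma_0\supseteq\dots\supseteq\Gamma_m$ through rounds of arc consistency (Mackworth, 1977). The graph $\Gamma_0$ is complete on $S$. An edge of $\Gamma_j$ belongs to $\Gamma_{j+1}$ if each endpoint has a remaining star that contains the other endpoint and consists of its $\Gamma_j$-neighbors. These graphs only lose edges over time.

Let $r_\ell=(2r+1)5^\ell$, and let $B_\ell(b)$ be the ball of radius $r_\ell$ around $b$ in $\Gamma_{m-\ell}$. As in the ball-growing argument of Awerbuch (1985), some $\ell<m$ satisfies
$$|B_{\ell+1}(b)|\le\gamma|B_\ell(b)|.\tag{2}$$
A *pool* of level $\ell$ and center $b$ consists of $P=B_\ell(b)$, its *frame* $F=B_{\ell+1}(b)$, and an initially empty set $Y$. The sets $P$ and $F$ stay fixed afterwards. Write $k=3r_\ell$.

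- To *test* $y$, add it to $Y$ and delete the stars in $F$ that it refutes. If $y\in F$, also run $\mathrm{Explore}(y,F,k)$ and, for each scanned $i$, delete the stars $(i,J)$ in $F$ with $J\ne\mathrm{Scan}(i,F)$. This takes $O(|F|)$ queries and, by Lemma 2, deletes no true star.
- To *open* the pool, draw $\lceil\gamma^3\log^2n\rceil$ independent uniform vertices of $F$, delete the stars in $F$ that they refute, and test $\rho$.

A *chain* of the pool is a simple path $v_0,\dots,v_j$ in $\Gamma_{m-\ell}$ with $v_0\in P$ and $1\le j\le k$, together with a remaining star $(v_i,J_i)$ for each $i<j$. We require that $v_i\notin Y$, that $v_{i+1}\in J_i$, and that $J_i$ consists of $\Gamma_{m-\ell-1}$-neighbors of $v_i$. All these stars lie in $F$. The potential of the chain is
$$h=\sum_{i<j}\alpha_ih_{v_i,J_i},\qquad\alpha_i=\prod_{u<i}|J_u|^{-1}.$$

**Lemma 7.** *The potential of a chain is a link from $v_0$ to $v_j$ with $\alpha=\Delta^{-k}$, and it vanishes on $Y$. With high probability, the potential of every chain present after opening is nonzero on at most $2k|F|/\gamma^3$ vertices of $F$, provided $|F|\ge\gamma^3$.*

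Thus every pool carries a guarding game, with one link for each chain. The pool plays the strategy of Proposition 6, and the rest of the algorithm acts as the adversary.

### 4.2 The recursion

An instance of depth $d$ has a list of *domains* $D_1,\dots,D_d$. The root has depth $0$ and $S=V$. When the player of a pool $(P,F)$ guards $D$, the pool creates a *child* instance on $F\cap D$, with $D$ appended to the list.

The child and its descendants together get a budget of $\gamma^3|F|$ queries, after which the child is *halted*. It is halted from the start if $|F\cap D|>2k|F|/\gamma^3$. Hence the depth of a working instance is at most $m$.

**Algorithm 1: $\mathrm{Request}(b)$, at an instance with vertex set $S$**

1. If the instance is halted or $b\notin S$, return FAIL.
2. While $b$ is active in no pool of the instance, choose $\ell$ as in (2). If $|B_\ell(b)|\le\gamma^3$, return $\mathrm{Solve}(b,B_{\ell+1}(b))$. Otherwise open the corresponding pool.
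3. Take a pool $(P,F)$ in which $b$ is active.
4. If this pool has a child, pass the request to it. Return its answer unless that is FAIL.
5. If the pool has no child, or its child has now failed $\lceil\log^2n\rceil$ times, discard any child and call the player.
6. Return $\mathrm{Solve}(b,F)$.

A called player moves after the root has returned $N(b)$ and before the next step of the walk.

**Lemma 8.** *As long as every pool of an instance has $|Y|\le\operatorname{polylog}n$, the frames of all pools it has opened have total size $O(\gamma^2|S|\log n)$.*

### 4.3 The certification step

A scan can give a wrong answer when a neighbor lies outside the scanned set. We exclude this with the minimum principle. Write each domain as $D=\{h>0\}$, where $h$ or $-h$ is a link. A pair $(i,J)$ *certifies* $D$ if $J\cup\{i\}\subseteq D$ and
$$C_{J\cup\{i,z\}}(i,z)=0\quad\text{for all }z\in\operatorname{supp}(Lh)\setminus(J\cup\{i\}).$$
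This takes $O(1)$ queries to check.

The procedure $\mathrm{Solve}(b,F)$ runs $\mathrm{Explore}(b,F,r)$. If $(i,\mathrm{Scan}(i,F))$ certifies every domain for every scanned $i$, it returns $\mathrm{Scan}(b,F)$. Otherwise it returns FAIL.

**Lemma 9.** *Every answer other than FAIL equals $N(b)$. If a request reaches an instance that is not halted, and $N^{2r+1}[b]\subseteq D_1\cap\dots\cap D_d$, then it does not fail. In particular, the root never fails.*

The simulated walk is therefore exactly the simple random walk on $G$.

**Complexity analysis.** Define the *exit time* of an instance as the first time, from its creation on, at which the walk is outside $D_1\cap\dots\cap D_d$.

**Proposition 10.** *With high probability, before its exit time an instance is not halted, fails fewer than $\log^2n$ times, and makes at most $\gamma^5|S|\operatorname{polylog}n$ queries, including those of its descendants.*

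The root has no exit time, so this gives Theorem 1. All proofs are in Appendix B.

## 5 Discussion

We showed that connectivity and bounded degree suffice for reconstruction from $n^{1+o(1)}$ resistance queries. The algorithm does not need cancellations to be absent. It only deletes candidates that are certainly false, and it uses the survivors to decide where to test next.

The result concerns query complexity. The hidden constants and the exponent of the running time grow very quickly with $1/\varepsilon$, so the algorithm is not practical as stated. We do not know whether $n\operatorname{polylog}n$ queries suffice.

Our guarantee also needs exact answers and unit weights. With arbitrary weights, the constant $\alpha$ can be tiny and the cover time can be exponential. Weighted networks and noisy oracles are not covered by our proof.

## References

- R. Aleliunas, R. Karp, R. Lipton, L. Lovász and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.
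- B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.
- P. Bastide and C. Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979, 2023.
- H. Bennett, M. Black, A. Nayyeri and E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.
- A. Buraczewski and P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.
- J. Hoskins, C. Musco, C. Musco and C. Tsourakakis. Inferring networks from random walk-based node similarities. *NeurIPS*, 2018.
- S. Kannan, C. Mathieu and H. Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 2018.
- L. Lovász and P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.
- G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. *Journal of Machine Learning Research*, 2021.
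- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- A. Mackworth. Consistency in networks of relations. *Artificial Intelligence*, 1977.
- R. Seidel and C. Aragon. Randomized search trees. *Algorithmica*, 1996.

## A Additional background

**Stopping rules.** We use the local stopping rule of Lovász and Winkler (1995).

**Lemma 11.** *Let $\mu,\sigma$ be probability vectors and let $f\ge0$ satisfy $\sigma=\mu-Lf$. Start a walk from $\mu$. At each visit to $v$, stop with probability $\sigma(v)/(\sigma(v)+\deg(v)f(v))$, where $0/0=1$. Then the final vertex has law $\sigma$, and the walk only departs from vertices with $f>0$.*

*Proof.* The walk stops almost surely, so the expected numbers of visits are the unique solution of their balance equations. The vector with entries $\sigma(v)+\deg(v)f(v)$ solves these equations, because this quantity equals $\mu(v)+\sum_{u\in N(v)}f(u)$. Multiplying by the stopping probability gives $\sigma(v)$. If $f(v)=0$, the stopping probability is $1$. ∎

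**Randomized binary search.** Give the integers independent uniform priorities, and always probe the integer of highest priority in the current interval (Seidel and Aragon, 1996). On an interval of polynomial length, with high probability every search ends within $\log^2n$ probes.

## B Algorithms and proofs

### B.1 Scanning and joining

*Proof of Lemma 2.* By (1), a neighbor $j\in Z$ has $C_Z(i,j)\ge1$, and $\sum_jC_Z(i,j)\le\Delta$. So neighbors are never dropped, and $|J|\le\Delta$ throughout. Once $N(i)\subseteq Z$, all other vertices have conductance $0$. ∎

*Proof of Lemma 4.* Write $h=h^+-h^-$ and put
$$\sigma=e_x-Lh^+=\lambda-Lh^-.$$
The first expression is nonnegative where $h\le0$, and the second is nonnegative where $h\ge0$. So $\sigma$ is a probability vector. If $h$ vanishes on $N[v]$, then $\sigma(v)=e_x(v)=\lambda(v)$. This common value is $0$ because $\lambda(x)<1$. Hence $\sigma$ is supported on $N[\operatorname{supp}h]$.

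By Lemma 11, the rule for $h^+$ started at $x$ and the rule for $h^-$ started from $\lambda$ both stop with law $\sigma$. Apply the stopping probabilities of the second rule to $X$, and let $\tau$ be the stopping time. Since $\lambda(b)\ge\alpha$,
$$\beta(v):=\Pr(\tau\le T,\ X_\tau=v)/\sigma(v)\le1/\alpha.$$
Draw $\omega_0,\dots,\omega_\eta$ from the first rule, conditioned to stop at $X_\tau$, and append the rest of $X$. This gives part 1.

The density in part 2 is the mean of $\beta$ at the vertex where the first rule stops $\omega$. That rule stops by time $\theta(h)$, which proves part 2. ∎

### B.2 The strategy for the guarding game

Put $\Lambda=3/(2\alpha)$ and $M=\lceil\log^6n\rceil$. A *random link* to an active vertex $v$ is drawn by choosing a uniform source among those with a link to $v$, and then a uniform link from that source to $v$. If there are $n_{xv}$ links from $x$ to $v$, define
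$$w(v)=\frac3{2|P|}\sum_{x\in P}\log_2(1+n_{xv})$$
for active $v$, and $w(v)=0$ otherwise. Active vertices have $1\le w(v)=O(\log n)$. Deleting links that have total probability $p$ under the random link to $v$ lowers $w(v)$ by at least $p/2$. The *weight* of a time interval of a path is the sum of $w$ over its visits.

The strategy works in epochs. "Guard $D$" includes waiting for the next call.

**Algorithm 2: Epoch $s$, beginning with a call at time $t_s$ and vertex $b_s$**

1. Record the current links as *snapshot $s$*. For every source $x$ with a link to $b_s$, fix one such link $h_{s,x}$. Draw $x$ uniformly from these sources.
2. (*Opening.*) Guard $\{h_{s,x}<0\}$. Then, for $a=1,\dots,s$, guard $\{h_{a,x}>0\}$ if $h_{a,x}$ is defined.
3. Run $\mathrm{Probe}(a,T)$ for every pair not yet processed such that $a\le s$, $T\le2n^3$ is a power of two, and the opening ended no earlier than $t_a+5T$.
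4. Pass. The next call begins epoch $s+1$.

**Algorithm 3: $\mathrm{Probe}(a,T)$**

Here $X$ is the walk from time $t_a$ on. Links, weights and activity refer to snapshot $a$.

1. Test $X_T$.
2. Draw $t\in\{0,\dots,5T\}$ and $z\in\{0,\dots,\lceil4\log_2n\rceil\}$ uniformly. Take the longest interval of $X$ that ends at $t$ and has weight at most $2^z$. Select one of its times, choosing $u$ with probability $w(X_u)/2^z$. With the remaining probability, return.
3. Put $v=X_u$ and $Z_i=X_{u+i}$. Draw independent random links $h_1,\dots,h_M$ to $v$, and put $K=\bigcup_j\operatorname{supp}h_j$. Guard the sets $\{h_j<0\}$ in turn. Let $e^*$ be the time of $Z$ at which the last guard ends.
4. Let $e$ be the first $i\le e^*$ such that $Z_i$ is active and outside $K$. If there is none, put $e=e^*$. Probe $e$.
5. Run a randomized binary search in the open interval $(-1,e)$, for at most $\log^2n$ probes. A probe $i$ becomes the left endpoint if $Z_i\in K$, and the right endpoint otherwise.
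6. Test all vertices of $N[Z_i]$ for every probed $i$.

Note that $Z_e$ is active in snapshot $a$ in both cases of step 4.

We first analyze one run of Probe, conditionally on the history up to $t_a$. For an active vertex $v'$, let $\operatorname{kill}(v')$ be the probability that a random link to $v'$ is nonzero at some vertex tested in step 6. It is $0$ if that step is never reached. We regard the coins of steps 3 and 5 as drawn in advance and hidden.

**Lemma 12.** *Let $\mathcal E$ be an event of probability $q=\Omega(1/\log n)$ on which step 6 is reached. Let $\nu$ be a measure on the active vertices. Suppose that, given any values of the coins of steps 3 and 5, the law of $Z$ on $\mathcal E$ is at most $\sum_v\nu(v)\mathsf P_v$. Then*
$$\mathbb E\sum_{v'}\nu(v')\operatorname{kill}(v')\ge\frac{q^2}{8\Lambda(M+2)}.$$

*Proof.* Given the whole play, draw one more random link $h$ to $v$, and let $x$ be its source. Apply Lemma 4 to $h$ and $Z$ to get $\tau,\eta,\omega$. We discard three bad events.

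- *A probed vertex lies in $\operatorname{supp}h\setminus K$.* With high probability, $K$ contains every vertex at which a random link to $v$ is nonzero with probability at least $\log^{-4}n$. So this event has probability $O(\log^{-2}n)$.
- *We have $e^*<\tau$.* The time $\tau$ is at most the first exit time of $Z$ from $\{h<0\}$. The time $e^*$ is at least its first exit time from each $\{h_j<0\}$. Given $Z$, these $M+1$ links are exchangeable. So this event has probability at most $1/(M+1)$.
- *The search is cut off.* This has probability $n^{-\omega(1)}$.

Let $\mu$ be the law of the outcome on the rest of $\mathcal E$. Its mass is at least $q/2$. Since $Z_i\in\operatorname{supp}h$ for $i<\tau$, every such outcome satisfies
$$e\ge\tau,\qquad\text{and every probe }i<\tau\text{ has }Z_i\in K.\tag{3}$$

Give time $\eta+j$ of $\omega$ the priority of time $\tau+j$ of $Z$, and give earlier times fresh priorities. Let $\xi$ consist of $x$, $\omega$ and these priorities. Let $\mathsf Q^+$ be the law under which $x$ is uniform on $P$, $\omega\sim\mathsf P_x$, and the priorities are independent and uniform. By the hypothesis and Lemma 4, the law of $(\xi,v,K,h)$ under $\mu$ is at most
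$$\Lambda\,\mathsf Q^+(d\xi)\,\nu(v)\,\Pr(K\mid v)\,\Pr(h\mid v,x).\tag{4}$$
The last factor is uniform on the links from $x$ to $v$, and is zero if there are none.

Write $\mu=\int\mu_\xi\,d\mathsf Q^+$, and consider the measure $\mathsf D=\int\mu_\xi\otimes\mu_\xi\,d\mathsf Q^+$ on pairs of outcomes with the same $\xi$. By Cauchy–Schwarz, its mass is at least $q^2/4$. We mark the second outcome with primes.

We claim that in almost every pair, the first outcome tests a vertex of $K'\cup\operatorname{supp}h'$ or the second tests a vertex of $K\cup\operatorname{supp}h$. Suppose not. Shift the two clocks so that they agree with that of $\omega$ after joining, and assume $\eta\le\eta'$ by symmetry.

The first outcome has no probe in $[\eta,\eta')$, because $h'>0$ there. With (3), this gives $e,e'\ge\eta'$. It also shows that, in both searches, every probe before $\eta'$ becomes a left endpoint.

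The vertex $\omega_e$ is active and is tested by the first outcome, so it is outside $K'$. Hence $e'\le e$. In the same way $e\le e'$, so the searches start with the same right endpoint.

Suppose both searches have right endpoint $i>\eta'$ and left endpoints before $\eta'$. Their next probe at or after $\eta'$ is then the same, namely the time of highest priority in $[\eta',i)$. Both outcomes test its vertex, so that vertex is outside $K\cup K'$, and the probe becomes the right endpoint of both searches. By induction, both outcomes probe $\eta'$. The first outcome therefore tests all of $N[\omega_{\eta'}]$, which meets $\operatorname{supp}h'$ by Lemma 4. This contradiction proves the claim.

By symmetry, the pairs in which the first outcome tests a vertex of $K'\cup\operatorname{supp}h'$ have mass at least $q^2/8$. Applying (4) to the second outcome bounds this mass by
$$\Lambda\,\mathbb E\sum_{v'}\nu(v')\big(M\operatorname{kill}(v')+\operatorname{kill}_x(v')\big).$$
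Here $\operatorname{kill}_x(v')$ is the fraction of links from $x$ to $v'$ that are nonzero at a vertex tested in step 6, or zero if there are no such links. Given the play, $x$ has density at most $3/2$ with respect to the uniform law on $P$. So the conditional mean of $\operatorname{kill}_x(v')$ is at most $\frac32\operatorname{kill}(v')$, and the lemma follows. ∎

*Proof of Proposition 6.* We show that, with probability at least $1/2$, there are at most $\operatorname{polylog}n$ epochs. The player restarts the strategy whenever this bound is reached. With high probability there are at most $\log^2n$ restarts. All other bounds then follow from Algorithms 2 and 3.

**Step 1: Reduction to one time scale.** Let $o\ge1$ be the duration of the opening of an epoch, with $o=\infty$ if it never ends. The *scale* of the epoch is the least power of two $T\le2n^3$ such that $\Pr(o\ge T)\le0.1$, given the history at its start. An epoch without a scale has $\Pr(o=\infty)>0.1$. So there are at most $10$ such epochs in expectation.

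Fix $T$. Mark the first epoch of scale $T$. After marking epoch $s$, mark the first epoch of scale $T$ that begins after $\mathrm{Probe}(s,T)$ is complete. Every epoch of scale $T$ has $\Pr(o\ge T/2)>0.1$, and ten such openings last at least $5T$ steps. Hence, in expectation, there are $O(1)$ epochs of scale $T$ for each marked one.

There are $O(\log n)$ scales, so it suffices to bound the number of marked epochs. From now on we number only these, as $1,2,\dots$.

**Step 2: A cutoff on the reference walk.** Let $\mathsf Q$ be the law of $(x,\omega)$ with $x$ uniform on $P$ and $\omega\sim\mathsf P_x$. Put $\theta_s=\theta(h_{s,x})$, with $\theta_s=0$ if this link is undefined.

In epoch $s$, apply Lemma 4 to the walk $X$ and the link $h_{s,x}$ for the source $x$ drawn by the player. The law of $(x,\omega)$ on $\{\tau\le T\}$ has a density $f_s\le\Lambda$ with respect to $\mathsf Q$. The function $f_s$ is fixed at the start of the epoch, and its value is determined by $x$ and $\omega_0,\dots,\omega_{\theta_s}$.

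Fix any link $h$, with source $x$. Suppose that epoch $a$ draws this source, that $\tau\le T$, and that $\theta(h)>\theta_a+T$. Then $X_T=\omega_{\eta+T-\tau}$ and $\eta\le\theta_a$, so $h(X_T)>0$. The walk is independent of the source drawn. So, given the history at the start of epoch $a$,
$$\Pr(h(X_T)\ne0)\ge\tfrac23\int f_a\,\mathbf 1\{\theta(h)>\theta_a+T\}\,d\mathsf P_x.$$
If $h(X_T)\ne0$, then $h$ is deleted before the next marked epoch. The probability that $h$ survives while these conditional probabilities add up to $\log^2n$ is at most $e^{-\log^2n}$. Take a union bound over all links, and apply the result to the links $h_{s,x}$. With high probability, for every $s$,
$$\int\sum_{a<s}f_a\,\mathbf 1\{\theta_s>\theta_a+T\}\,d\mathsf Q\le\tfrac32\log^2n.\tag{5}$$
We stop counting epochs if (5) fails.

Put $H=15\Lambda\log^2n$. Let $s_0=s_0(x,\omega)$ be the first index with $\sum_{a\le s_0}f_a\ge H$. Call $(x,\omega)$ *settled* in epoch $s$ if $s_0<s$, and in that case define
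$$\kappa=T+\max_{a\le s_0}\theta_a,\qquad\phi_s=\min\Big(\kappa,\ \max_{a\le s}\theta_a\Big).$$
Then $\kappa-T\le\phi_s\le\kappa$. With the value $\infty$ for unsettled pairs, $\phi_s$ is a stopping time of $\omega$. Indeed, on settled pairs both $s_0$ and $\kappa$ are known at time $\kappa-T$.

By (5), $\mathsf Q(\text{settled},\ \theta_s>\kappa)\le0.1/\Lambda$. Also, pointwise,
$$\sum_sf_s\,\mathbf 1\{\text{not settled in epoch }s\}\le H+\Lambda.$$
So all but $10(H+\Lambda)$ epochs satisfy $\int f_s\mathbf 1\{\text{not settled}\}\,d\mathsf Q\le0.1$. Call these epochs *regular*. The first guard gives $\tau\le o$. Hence, in a regular epoch, the event
$$\mathcal A=\{o<T,\ (x,\omega)\text{ is settled},\ \theta_s\le\kappa\}$$
has probability at least $0.7$.

**Step 3: A measure of progress.** For a settled pair and $0\le j<T$, let $I_j=[\phi_s,\kappa+T+j]$. Let $W_j$ be the weight of this interval of $\omega$ in snapshot $s$. Then $W_j<n^4$. Define
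$$\Psi_s=\int\psi_s\,d\mathsf Q,\qquad\psi_s=\begin{cases}\frac1T\sum_j\log(1+W_j)&\text{if settled},\\ \log(1+n^4)&\text{otherwise}.\end{cases}$$
For a settled pair, $\kappa$ stays fixed, $\phi_s$ cannot decrease, and weights cannot increase. Thus $\Psi_s$ is nonincreasing, and $0\le\Psi_s=O(\log n)$.

Consider a regular epoch. On $\mathcal A$, let $i^*=\eta+o-\tau$ be the time of $\omega$ at which the opening ends. The guards on the sets $\{h_{a,x}>0\}$ begin no earlier than the joining time. So $i^*\ge\theta_a$ for all $a\le s$. Moreover $\eta\le\theta_s\le\phi_s$, and therefore
$$\kappa-T\le\phi_s\le i^*<\eta+T\le\kappa+T.$$
It follows that every $I_j$ contains $i^*$. Since a call occurs at $i^*$, we have $W_j\ge1$. It also follows that $\eta>\kappa-2T$, so every $I_j$ corresponds to an interval of $X$ inside $[0,5T]$.

Let $\mathcal E_0$ be the event that $\mathcal A$ holds and, for some $j$, the choices in step 2 of Probe satisfy the following: $t$ corresponds to the right end of $I_j$, $z=\lceil\log_2W_j\rceil$, and the selected time lies in $I_j$. We regard these choices as made even if Probe is never run. Then $q_0:=\Pr(\mathcal E_0)=\Omega(1/\log n)$.

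We need two upper bounds on this event. First, the law of the selected vertex on $\mathcal E_0$ is at most $\Lambda\nu_0$, where
$$\nu_0(v)=\int_{\text{settled}}\frac1T\sum_{j:W_j>0}\frac{w(v)\,|\{i\in I_j:\omega_i=v\}|}{W_j}\,d\mathsf Q.$$

Second, fix $z$. A time $i$ of $\omega$ can be selected on $\mathcal E_0$ only if $i\ge\phi_s$ and $[\phi_s,i]$ has weight at most $2^z$. This condition is determined by $x$ and $\omega_0,\dots,\omega_i$. Such a time is selected with probability at most $w(\omega_i)/2^z$, and these bounds sum to at most $1$. Apply the Markov property under $\mathsf Q$, use $f_s\le\Lambda$, and average over $z$. This shows that the law of $Z$ on $\mathcal E_0$ is at most $\sum_v\nu(v)\mathsf P_v$, for a measure $\nu$ of mass at most $\Lambda$. The bound does not depend on the coins of steps 3 and 5.

If Probe fails to complete with probability at least $q_0/2$, then this is the last marked epoch with at least that probability.

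Otherwise, intersect $\mathcal E_0$ with the event that Probe completes. Remove from this event, and from $\nu$, each vertex $v$ that is selected on it with probability less than $q_0\nu(v)/(4\Lambda)$. The remaining event has probability at least $q_0/4$, and the remaining measure satisfies $\nu\le4\Lambda^2\nu_0/q_0$. Lemma 12 now gives
$$\mathbb E\sum_v\nu_0(v)\operatorname{kill}(v)\ge1/\operatorname{polylog}n.$$
The tests lower $w(v)$ by a fraction $\Omega(\operatorname{kill}(v)/\log n)$. For $W\ge1$ and $0\le W'\le W$,
$$\log(1+W)-\log(1+W')\ge\frac{W-W'}{2W}.$$
So the tests lower $\Psi_s$ by at least $1/\operatorname{polylog}n$ in expectation.

Thus every regular epoch either is the last one with probability $\Omega(1/\log n)$, or makes this much progress in expectation. The total progress is $O(\log n)$, so the expected number of counted epochs is $\operatorname{polylog}n$. Markov's inequality completes the proof. ∎

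### B.3 Analysis of the data structure

*Proof of Lemma 7.* In $Lh$, the term $\alpha_ie_{v_i}$ for $1\le i<j$ cancels the term of $v_i$ in the preceding star. What remains is $e_{v_0}-\lambda$ with $\lambda\ge0$ and $\lambda(v_j)\ge\Delta^{-k}$. The entries of $Lh$ sum to zero, so $\lambda$ is a probability vector.

The stars of a chain lie in $F$, have centers outside $Y\ni\rho$, and have survived all tests. So their potentials vanish on $Y$.

Finally, a star refuted by more than $|F|/\gamma^3$ vertices of $F$ survives the opening with probability at most $e^{-\log^2n}$. Take a union bound over stars. Then each chain's potential is nonzero on at most $k(1+|F|/\gamma^3)$ vertices of $F$. ∎

*Proof of Lemma 8.* Fix a level $\ell$, and measure distances in $\Gamma_{m-\ell}$. Suppose that $b$ is inactive in a pool $(P,F)$ of this level.

Let $x\in P\setminus\{b\}$ be within distance $k$ of $b$ but have no chain to $b$. A shortest path from $x$ to $b$ then contains some $y\in Y$. Follow this path backward from $y$. Each next vertex belongs to a remaining star in $F$ of the current vertex. By induction and the definition of a test, that star is the output of the current vertex's scan. So $x$ is one of the $O(1)$ vertices reached by $\mathrm{Explore}(y,F,k)$.

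Since $|P|>\gamma^3$, the number of vertices of $P$ within distance $k=3r_\ell$ of $b$ is therefore at most
$$\tfrac23|P|+1+O(|Y|)\le\tfrac34|P|.$$

Now suppose that $x\in P$ joins a later pool of level $\ell$, with center $b$. Then $b$ is inactive in $(P,F)$ and within distance $r_\ell$ of $x$. So the ball of radius $2r_\ell$ around $x$ now misses at least $|P|/4$ vertices of $P$. When $(P,F)$ was formed, this ball contained $P$ and was contained in $F$, where $|F|\le\gamma|P|$. Its size has thus been multiplied by at most $1-1/(4\gamma)$.

It follows that each $x$ lies in $P$ for only $O(\gamma\log n)$ pools of each level. Sum over $x$ and use $|F|\le\gamma|P|$. ∎

*Proof of Lemma 9.* True stars are never deleted. By induction on $j$, an edge $\{u,v\}$ of $G$ belongs to $\Gamma_j$ whenever $N^j[u]\cup N^j[v]\subseteq S$.

Let $F$ be the set used for $b$ in step 2 or 3 of Algorithm 1. It contains the $\Gamma_m$-ball of radius $r_0=2r+1$ around $b$. For step 3, this holds because an active vertex was within distance $4r_\ell$ of the center when the pool was formed. Hence, for $j\le r_0$,
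$$N^{j+m}[b]\subseteq S\implies N^j[b]\subseteq F.$$
Apply this along the instances through which the request passed, starting from $S=V$. There are at most $m+1$ of them, and $r=m(m+1)$. With $D^*=D_1\cap\dots\cap D_d$, we obtain for $j\le r+1$ that
$$N^{j+r}[b]\subseteq D^*\implies b\in S\text{ and }N^j[b]\subseteq F.\tag{6}$$

Suppose $(i,J)$ certifies $D=\{h>0\}$, and let $A_i$ be the component of $i$ in $G-J$. By (1), $A_i\setminus\{i\}$ contains no vertex of $\operatorname{supp}(Lh)$. So $h$ is harmonic on this set. It is positive on the boundary, which lies in $J\cup\{i\}$. The minimum principle gives $A_i\subseteq D$.

Now suppose that Solve returns an answer. A path in $G$ from a scanned vertex $i$ stays in $A_i$ until it reaches $\mathrm{Scan}(i,F)$, which takes at least one step. Repeating this argument gives $N^{r+1}[b]\subseteq D^*$. By (6) and Lemma 2, the answer is $N(b)$.

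Conversely, suppose $N^{2r+1}[b]\subseteq D^*$. By (6), $b\in S$ and $N^{r+1}[b]\subseteq F$. So all scans in Solve return true neighborhoods, and these certify every domain. ∎

*Proof of Proposition 10.* We use induction from depth $m$ up to the root. Instances of depth $m$ are too small to open pools. There are polynomially many instances and pools, so we may take union bounds over them.

Consider a pool $(P,F)$ of the instance. By induction, with high probability none of its children is discarded before that child's exit time. Before the exit time of the parent, a child can exit only by leaving its own guarded set. So the calls in Algorithm 1 obey Definition 5. Formally, we let the adversary stop calling at the parent's exit time or at the first violation of this rule.

By Proposition 6, the pool has $\operatorname{polylog}n$ calls, tests and children. Opening it costs $O(\gamma^3|F|\log^2n)$ queries. Its tests and moves cost $|F|\operatorname{polylog}n$, since all active vertices lie in $F$. Each child costs $O(|F|)$ to create, at most $\gamma^3|F|$ to run, and $O(|F|\log^2n)$ for its failures.

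By Lemma 8, all pools together cost $\gamma^5|S|\operatorname{polylog}n$. Each vertex is requested at most once, and a request answered in step 2 costs $O(\gamma^4)$ further queries. This proves the query bound.

Suppose the instance is a child of a pool with frame $F$. By Lemma 7, with high probability $|S|\le2k|F|/\gamma^3$. Its query bound is then $\gamma^2|F|\operatorname{polylog}n$, which is below its budget. So it is not halted.

By Lemma 9, the instance can then fail only when the walk is within distance $2r+1$ of the complement of $D^*$. From such a vertex, the walk exits within $2r+1$ steps with probability at least $\Delta^{-(2r+1)}$. So $\log^2n$ failures occur before the exit time with probability $e^{-\Omega(\log^2n)}$. ∎

*Proof of Theorem 1.* By Lemma 9, every neighborhood returned by the root is correct. The expected cover time from any vertex is at most $\Delta n^2$ (Aleliunas et al., 1979). So with high probability the walk visits every vertex, and otherwise the algorithm queries all pairs. In both cases it outputs $G$.

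By Proposition 10, with high probability the number of queries is
$$\gamma^5n\operatorname{polylog}n=n^{1+5/m}\operatorname{polylog}n=O(n^{1+\varepsilon}).$$
No pair needs to be queried twice, so the same bound holds in expectation.

For fixed $\Delta$ and $\varepsilon$, there are polynomially many stars, chains, instances and steps, and resistances are rationals of polynomial bit length. Rounding the sampling probabilities to $n$ bits changes the law of a run by $n^{-\omega(1)}$ in total variation and does not affect correctness. Hence the running time is polynomial. ∎
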